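# Finite Envelopes in Deterministic Dynamic Programs with Discrete and Continuous Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The value function of a dynamic program with discrete and continuous choices is an upper envelope, with one piece for each sequence of discrete choices. We give a condition under which only boundedly many pieces are typically needed, whatever the horizon. The programs are deterministic, with bounded returns and $d$ discrete alternatives, each always feasible and each carrying a fixed cost. The condition is that changing the discrete choices from date $n$ on moves the relative values of today's states by $O((\beta\rho)^n)$, where $\beta$ is the discount factor and $\rho<1$. The conclusion then holds for all $\beta$ outside a set of Hausdorff dimension zero, and all fixed costs outside a closed set of dimension at most $d-1$. In a compact parameter region, the number of pieces is polynomial in $1/\delta$ outside a set of measure $\delta$. The theorem fails for $\rho=1$. We verify the condition at all discount factors in a smooth, strictly concave growth model with indivisible labor, and at high discount factors in a class of constrained multisector models.

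## 1 INTRODUCTION

Many economic decisions combine a discrete choice with a continuous one: whether to work and how much to save, or whether to invest and how much. Once the sequence of discrete choices (the *plan*) is fixed, what remains is often a concave program, to which the classical envelope theorem applies. The value function is the upper envelope of the values of these programs. With $d$ alternatives and $H$ periods there are $d^H$ of them, and with an infinite horizon there is a continuum.

Morand, Reffett and Tarafdar [14] (see also [15]) treat such problems as Lipschitz programs. Under a constraint qualification they obtain, for each finite horizon, a Lipschitz value function and bounds on its derivatives. A growth model with binary labor is one of their applications. They observe that this regularity need not survive in the limit, and for the infinite horizon they return to concave programs. Clausen and Strub [4] show that optimal interior choices avoid the kinks created by discrete choices. Iskhakov, Jørgensen, Rust and Schjerning [9] show how these kinks propagate and accumulate under backward induction. Kamihigashi [10] shows that with a linear technology, indivisible labor can produce chaos. One would like to know whether the envelope really becomes more complicated without bound as the horizon grows.

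We prove that in deterministic programs satisfying a decay condition it typically does not. The number of optimal plans, counted over all initial states, is bounded independently of the horizon, and the infinite optimal plans are eventually periodic. "Typically" refers only to the discount factor and to an additive fixed cost for each alternative. Preferences and technology are otherwise held fixed, so the theorem applies to given functional forms. In a growth model with indivisible labor it yields a bound on the number of kinks that is uniform in the horizon.

The closest earlier results come from ergodic optimization, where there is no continuous choice. Hunt and Ott [8] conjectured that orbits maximizing a long-run average are typically periodic. Contreras [5] proved this for generic Lipschitz payoffs over expanding maps. Gao, Shen and Zhang [6] and Hao, Koval and Li [7] proved measure-theoretic versions. These theorems vary the payoff in an infinite-dimensional space. For a discounted problem on the circle, Bamón, Kiwi, Rivera-Letelier and Urzúa [1] conjectured that the envelope generically has finitely many pieces, and Lopes and Oliveira [11] proved finiteness under a twist condition and a combinatorial one. In our setting, a change in a future discrete choice also alters the earlier continuous choices, and only finitely many parameters are varied.

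The proof counts nearly optimal plans. If there are many, then many pairs of them share a long initial segment and then separate. By the decay condition each such pair is a near tie, which confines the parameters to a thin set. For most parameters, the growth rate of the number of plans must therefore drop by a fixed amount from one time scale to the next, until no such pair is left. Bounding the probability of near ties is familiar from smoothed analysis (Beier and Vöcking [3]), and the iteration over scales is in the spirit of Tao's entropy decrement argument [17].

## 2 DYNAMIC PROGRAMS WITH DISCRETE CHOICES

Let $S$ be a set of states and $B$ a set of $d\ge2$ alternatives. At state $s$ the agent selects $b\in B$ and a next state $a\in D(s,b)\subset S$, and receives $F(a,s,b)-p_b$. The parameters are $\theta=(\beta,p)\in I\times\mathbb R^d$, where $I=[\beta_0,\beta_1]\subset(0,1)$.

**Assumption 2.1:** *$F$ is bounded, and every $D(s,b)$ is nonempty.*

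A *plan* of length $H\le\infty$ is a sequence $\sigma=(\sigma_t)_{0\le t<H}$ in $B$. Its *conditional value* is

$$v(\sigma,s)=\sup\Big\{\sum_{t<H}\beta^t\big[F(s_{t+1},s_t,\sigma_t)-p_{\sigma_t}\big]\;:\;s_0=s,\ s_{t+1}\in D(s_t,\sigma_t)\Big\}.$$

The value function is $V_H(s)=\max_\sigma v(\sigma,s)$. The maximum exists also for $H=\infty$, since $v(\cdot,s)$ is continuous on $B^{\mathbb N}$. A plan is *optimal* if it attains $V_H(s)$ for at least one $s$.

Finite plans are also called *words*, and a *subword* is a nonempty block of consecutive choices. We write

$$T_bW(s)=\sup_{a\in D(s,b)}\{F(a,s,b)-p_b+\beta W(a)\}$$

and $T_w=T_{w_0}\cdots T_{w_{n-1}}$ for a word $w$ of length $n$. Thus $v(w\sigma,\cdot)=T_wv(\sigma,\cdot)$.

### 2.1 The decay condition

**Assumption 2.2:** *There are $C$ and $\rho\in(0,1)$ such that, for all $\beta\in I$, all words $\sigma,\tau$ of equal length that agree at the first $n$ dates, and all $s,s'\in S$,*

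$$\big|[v(\sigma,s)-v(\tau,s)]-[v(\sigma,s')-v(\tau,s')]\big|\le C(\beta\rho)^n. \tag{1}$$

The fixed costs cancel in (1). With $\rho=1$ the inequality holds in every program, by discounting alone. When $S$ is convex and bounded and conditional values are differentiable, it suffices that the shadow prices $\nabla v(\sigma,\cdot)$ and $\nabla v(\tau,\cdot)$ differ by $O((\beta\rho)^n)$. The condition involves only programs with a fixed plan, so it can be checked with the classical envelope theorem, as we do in Sections 4 and 5.

The property we are after is the following.

**Definition 1** *The parameter $\theta$ is regular of order $n$ if there are a map $\Phi:B^n\to B$ and a neighborhood of $\theta$ in $I\times\mathbb R^d$ such that, at every parameter in that neighborhood, every optimal plan of every length $H\le\infty$ satisfies*

$$\sigma_t=\Phi(\sigma_{t-n},\dots,\sigma_{t-1})\qquad\text{for } n\le t\le H-2n. \tag{2}$$

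*It is regular if it is regular of some order.*

The parameters that are regular of order $n$ form an open set, which increases with $n$.

### 2.2 Consequences of the decay condition

Fix $R\ge1$, let $\Theta=I\times(-R,R)^d$, and put $\Lambda=(\sup|F|+R)/(1-\beta_1)$. The constants $C_1,C_2,\dots$ depend only on $I,d,R,\sup|F|,C$ and $\rho$.

**Definition 2** *The loss of a word $x$ of length $m$ is*

$$\ell(x;\theta)=\beta^{-m}\inf_{s\in S}\,[V_m(s)-v(x,s)].$$

*The word is efficient if $\ell(x;\theta)\le2\Lambda+4\cdot2^{-m}$. The set of efficient words of length $m$ is denoted $\mathcal E_m(\theta)$.*

**Lemma 3** *Let $\theta\in\Theta$. If $y$ is a subword of $x$, then $\ell(y)\le\max\{\ell(x),2\Lambda\}$. Every finite subword of an optimal plan is efficient.*

**Proof.** Let $x$ have length $m$, and let $y$ be its prefix of length $j$. Payoffs at dates $j,\dots,m-1$ contribute at most $\Lambda(\beta^j-\beta^m)$ in absolute value. Hence

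$$V_j(s)-v(y,s)\le V_m(s)-v(x,s)+2\Lambda(\beta^j-\beta^m). \tag{3}$$

This gives $\beta^j\ell(y)\le\beta^m\ell(x)+2\Lambda(\beta^j-\beta^m)$, which proves the claim for prefixes.

Next let $x=wy$, with $y$ of length $j$. Since $V_j\ge v(y,\cdot)+\beta^j\ell(y)$,

$$V_m\ge T_wV_j\ge v(x,\cdot)+\beta^m\ell(y).$$

Thus $\ell(y)\le\ell(x)$. Every subword is a suffix of a prefix, so the first statement follows.

A finite optimal plan has loss zero. By (3) with $m=\infty$, the prefixes of an infinite optimal plan have loss at most $2\Lambda$. This gives the second statement. ■

The set $B^m$ has doubly exponentially many subsets, but exponentially many suffice to describe the efficient words at all parameters.

**Lemma 4** *For each $m$ there is a family of at most $e^{C_1m}$ subsets of $B^m$, called dictionaries, with the following property. For each $\theta\in\Theta$, some dictionary $\mathcal D\subset\mathcal E_m(\theta)$ contains every subword of length $m$ of every longer word that is efficient at $\theta$.*

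**Proof.** The payoff of a fixed path is Lipschitz in $\theta$, uniformly in the path and its length. Hence $\ell(x;\cdot)$ has Lipschitz constant $O(m\beta_0^{-m})$ for $x\in B^m$. Partition $\Theta$ into at most $e^{C_1m}$ cells, on each of which all these functions vary by at most $2^{-m}$. In each cell pick a point $\theta_0$ and set

$$\mathcal D=\{x\in B^m:\ell(x;\theta_0)\le2\Lambda+3\cdot2^{-m}\}.$$

For $\theta$ in the cell, $\mathcal D\subset\mathcal E_m(\theta)$. By Lemma 3, a subword of length $m$ of a longer efficient word has loss at most $2\Lambda+2\cdot2^{-m}$ at $\theta$, so it belongs to $\mathcal D$. ■

**Definition 5** *An $M$-pair is an ordered pair of words of length $3M$ that agree at the first $M$ dates but not at all of the first $2M$ dates. It is a fork at $\theta$ if both words are efficient at $\theta$.*

**Lemma 6** *If no $M$-pair is a fork at $\theta\in\Theta$, then $\theta$ is regular of order $M$.*

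**Proof.** In a word of $\mathcal E_{3M}(\theta)$, the choice at date $M$ is then a function $\Phi$ of the first $M$ choices. Losses are continuous in the parameter, so $\mathcal E_{3M}(\theta')\subset\mathcal E_{3M}(\theta)$ for $\theta'$ near $\theta$. If $\sigma$ is optimal at such a $\theta'$ and $M\le t\le H-2M$, Lemma 3 places $(\sigma_{t-M},\dots,\sigma_{t+2M-1})$ in this set. This gives (2). ■

The next lemma is the only step in the main proof that uses (1).

**Lemma 7** *There are an integer $q$ and $\kappa>0$, depending only on $\beta_1$ and $\rho$, with the following property. Put $\varepsilon=e^{-\kappa M}$. To each $M$-pair one can associate a set $Z$ of at most $q$ real numbers and, for each $\beta$, a hyperplane $\Pi_\beta\subset\mathbb R^d$, such that whenever the pair is a fork at $(\beta,p)\in\Theta$,*

$$\operatorname{dist}(\beta,Z)<\varepsilon\qquad\text{or}\qquad\operatorname{dist}(p,\Pi_\beta)\le C_2\varepsilon.$$

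**Proof.** Let the words $x,y$ first differ at date $j$, so that $M\le j<2M$. Fix a state $\bar s$. Fixed costs do not affect the continuous choices made under a given plan. Therefore

$$v(x,\bar s)-v(y,\bar s)=\beta^j\,[\Delta(\beta)-p\cdot Q(\beta)], \tag{4}$$

where $\Delta$ does not depend on $p$ and

$$Q_b(\beta)=\sum_{t\ge j}\beta^{t-j}\big(\mathbf 1\{x_t=b\}-\mathbf 1\{y_t=b\}\big).$$

Suppose that both words are efficient. Then $v(x,\cdot)-v(y,\cdot)$ has supremum at least $-(2\Lambda+2)\beta^{3M}$ and infimum at most $(2\Lambda+2)\beta^{3M}$. By (1), its oscillation is at most $C(\beta\rho)^j$. With $\gamma=\max\{\beta_1,\rho\}$ we obtain

$$|\Delta(\beta)-p\cdot Q(\beta)|\le(2\Lambda+2+C)\gamma^M. \tag{5}$$

The polynomial $Q_{x_j}$ has constant term $1$ and coefficients in $[-1,1]$. Take $q$, $c$ and $Z$ from Lemma 15 in the Appendix, and define $\kappa$ by $e^{-\kappa(q+1)}=\gamma$. Let $\Pi_\beta=\{p:p\cdot Q(\beta)=\Delta(\beta)\}$, or any hyperplane if $Q(\beta)=0$. If $\operatorname{dist}(\beta,Z)\ge\varepsilon$, then $|Q(\beta)|\ge c\varepsilon^q$. Since $\gamma^M=\varepsilon^{q+1}$, inequality (5) puts $p$ within $C_2\varepsilon$ of $\Pi_\beta$. ■

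## 3 FINITENESS OF THE ENVELOPE

### 3.1 Main Result

**Theorem 8** *Let Assumptions 2.1 and 2.2 hold.*

*(i) There is a set $\mathcal N\subset I$ of Hausdorff dimension zero such that, for every $\beta\in I\setminus\mathcal N$, the set of $p\in\mathbb R^d$ for which $(\beta,p)$ is not regular is closed and has Hausdorff dimension at most $d-1$.*

*(ii) For each $R\ge1$ there are $C_*,\kappa_*>0$, depending only on $I,d,R,\sup|F|,C$ and $\rho$, such that for all $n$,*

$$\operatorname{Leb}\{\theta\in I\times(-R,R)^d:\theta\text{ is not regular of order }n\}\le C_*e^{-\kappa_*n}.$$

**Proof.** Fix $R$ and $\alpha\in(0,1]$, and put $\eta=\alpha\kappa/4$. Choose integers

$$K\ge\max\{C_1,15\}/\eta,\qquad J>20(\log d)/\eta.$$

For $m\ge1$ write $M=Km$ and $\varepsilon=e^{-\kappa M}$. There are at most $e^{\eta M}$ dictionaries of words of length $m$, and $e^{2\eta M}=\varepsilon^{-\alpha/2}$.

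For such a dictionary $\mathcal D$, let $A=|\mathcal D|^K$. Let $\mathcal P(\mathcal D)$ be the set of $M$-pairs whose two words are concatenations of words from $\mathcal D$. An $M$-pair is determined by five blocks of length $M$, so $|\mathcal P(\mathcal D)|\le A^5$. Call $\theta\in\Theta$ *$m$-crowded* if, for some dictionary $\mathcal D$, more than $e^{-\eta M}A^5$ pairs of $\mathcal P(\mathcal D)$ are forks at $\theta$. The $m$-crowded parameters form a closed subset of $\Theta$.

*Step 1: few parameters are crowded.* Call $\beta$ *$m$-resonant* if, for some $\mathcal D$, the first alternative of Lemma 7 holds for more than $\frac12e^{-\eta M}A^5$ pairs of $\mathcal P(\mathcal D)$.

Divide the line into half-open intervals of length $\varepsilon$. For one pair, the $\varepsilon$-neighborhood of $Z$ meets at most $3q$ of them. Counting incidences between pairs and intervals shows that each dictionary accounts for at most $6qe^{\eta M}$ intervals containing a resonant $\beta$. Hence

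$$\text{the $m$-resonant $\beta$ are covered by at most } 6q\,\varepsilon^{-\alpha/2}\text{ intervals of length }\varepsilon. \tag{6}$$

Now fix a $\beta$ that is not $m$-resonant. If $(\beta,p)$ is $m$-crowded through $\mathcal D$, the second alternative holds for more than $\frac12e^{-\eta M}A^5$ pairs of $\mathcal P(\mathcal D)$. Inside $(-R,R)^d$, the $C_2\varepsilon$-neighborhood of a hyperplane meets at most $C_3\varepsilon^{1-d}$ cubes of a grid of side $\varepsilon$. The same incidence count shows that

$$\{p:(\beta,p)\text{ is $m$-crowded}\}\text{ is covered by at most }2C_3\,\varepsilon^{1-d-\alpha/2}\text{ cubes of side }\varepsilon. \tag{7}$$

*Step 2: at other parameters the growth rate drops.* Define

$$h_m(\theta)=\frac1m\log|\mathcal E_m(\theta)|\in[0,\log d].$$

We claim that if $\theta$ is not $m$-crowded, then

$$\theta\text{ is regular of order }M,\qquad\text{or}\qquad h_{3M}(\theta)\le h_m(\theta)-\eta/20. \tag{8}$$

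Take the dictionary $\mathcal D$ that Lemma 4 assigns to $\theta$. Every word of $\mathcal E_{3M}(\theta)$ is a concatenation of words from $\mathcal D$. So every $M$-pair that is a fork lies in $\mathcal P(\mathcal D)$, and there are at most $e^{-\eta M}A^5$ of them. If $A^5<e^{\eta M}$ there is none, and Lemma 6 gives the first alternative.

Suppose then that $A\ge e^{\eta M/5}$, and let $N=|\mathcal E_{3M}(\theta)|$. These $N$ words have at most $A$ distinct prefixes of length $M$. By the Cauchy–Schwarz inequality, at least $N^2/A$ ordered pairs of them agree at the first $M$ dates. At most $NA$ ordered pairs agree at the first $2M$ dates, because there are at most $A$ possible last blocks. The remaining pairs are forks, so

$$N^2/A-NA\le e^{-\eta M}A^5.$$

It follows that

$$N\le A^2+e^{-\eta M/2}A^3\le2e^{-\eta M/5}A^3.$$

Since $\mathcal D\subset\mathcal E_m(\theta)$, we have $\log A\le Mh_m(\theta)$. Using $M\ge15/\eta$,

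$$h_{3M}(\theta)\le h_m(\theta)-\frac{\eta}{15}+\frac{\log2}{3M}\le h_m(\theta)-\frac\eta{20}.$$

This proves (8).

The second alternative in (8) cannot occur $J$ times in succession. Therefore

$$\theta\text{ not regular of order }(3K)^Jm\ \Longrightarrow\ \theta\text{ is }(3K)^im\text{-crowded for some }0\le i<J. \tag{9}$$

*Step 3: proof of (ii).* Take $\alpha=1$. By (6), (7) and Fubini's theorem, the $m$-crowded set has measure at most $C_4e^{-\kappa Km/2}$. For $n\ge(3K)^J$, apply (9) with $m=\lfloor n/(3K)^J\rfloor$. The parameters that are not regular of order $n$ then have measure at most $JC_4e^{-\kappa Km/2}$. Smaller $n$ are covered by enlarging $C_*$.

*Step 4: proof of (i).* Let $\mathcal N_{R,\alpha}$ be the set of $\beta$ that are $m$-resonant for infinitely many $m$. The series $\sum_m\varepsilon^{\alpha/2}$ converges, so by (6) this set has $\alpha$-dimensional Hausdorff measure zero.

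Let $\beta\notin\mathcal N_{R,\alpha}$. By (9), a parameter $(\beta,p)\in\Theta$ that is not regular is $m$-crowded for infinitely many $m$. By (7) and the same series, these $p$ form a set of $(d-1+\alpha)$-dimensional measure zero.

Now put

$$\mathcal N=\bigcup_{R=1}^\infty\ \bigcup_{i=1}^\infty\ \bigcap_{j\ge i}\mathcal N_{R,1/j}.$$

This is a countable union of sets of dimension zero. If $\beta\notin\mathcal N$, then for each integer $R$ the preceding paragraph applies with arbitrarily small $\alpha$. This gives the bound $d-1$. The exceptional set of $p$ is closed because regularity is an open property. ■

### 3.2 Consequences

**Corollary 9** *Let $\theta$ be regular of order $n$.*

*(i) For each $H\le\infty$, at most $d^{3n}$ plans of length $H$ are optimal, and $V_H$ is the maximum of their conditional values on all of $S$.*

*(ii) Every infinite optimal plan is eventually periodic, with period at most $d^n$.*

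*(iii) For each $H$, one list of at most $d^{3n}$ plans contains the optimal plans of all nearby parameters. In particular, $V_H(s)$ is locally a piecewise affine function of $p$.*

*Under the assumptions of Theorem 8, for each $\delta\in(0,1)$, the number of optimal plans is at most $C_5\delta^{-C_5}$ at every horizon, outside a subset of $\Theta$ of measure at most $\delta$.*

**Proof.** A finite plan satisfying (2) is determined by its first $n$ and last $2n$ choices. An infinite one is determined by its first $n$ choices, and its successive blocks of length $n$ form an orbit of a map from $B^n$ to itself. Conditional values are affine in $p$. For the last statement, take the least $n\ge1$ with $C_*e^{-\kappa_*n}\le\delta$. ■

At a regular parameter, backward induction that discards the plans that are nowhere optimal therefore carries a bounded number of pieces through all its steps. The exponent $C_5$ given by the proof is large, but Section 5.4 shows that a power of $1/\delta$ cannot be avoided.

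## 4 THE DECAY CONDITION IN CONCAVE PROGRAMS

We now verify (1) for a class of constrained programs in any dimension. For a function $\phi$ on a convex set, write

$$\Gamma\phi(s,s')=2\phi\big(\tfrac{s+s'}2\big)-\phi(s)-\phi(s').$$

**Assumption 4.1:** *$S$ is a compact convex subset of a Euclidean space, and there are $\mu>0$, $\zeta\in[0,1)$ and $L>0$ such that for each $b$:*

*(a) $D(\cdot,b)$ has nonempty values and a closed convex graph, on which $F(a,s,b)+2\mu|s|^2$ is continuous and concave;*

*(b) every point of this graph lies on the graph of a selection $\psi:S\to S$ of $D(\cdot,b)$ such that $\psi$ is $\zeta$-Lipschitz, $\phi=F(\psi(\cdot),\cdot,b)$ is $L$-Lipschitz, and both $|\Gamma\psi(s,s')|$ and $\Gamma\phi(s,s')$ are at most $L|s-s'|^2$.*

The graph is closed and convex when $D$ is given by continuous convex constraints $g(a,s,b)\le0$. Part (b) plays the role of a constraint qualification: a feasible choice can be adjusted smoothly, and by less than one for one, when the state moves. Constraints may bind, and $F$ need be smooth only along the selections.

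**Theorem 10** *Let Assumption 4.1 hold, and put $L_1=L/(1-\zeta)$ and $\nu=L(1+L_1)/(1-\zeta^2)$. If $\beta_0>1-\mu/\nu$, then Assumptions 2.1 and 2.2 hold, so Theorem 8 applies. At a parameter that is regular of order $n$, every $V_H$ with $H\le\infty$ is the maximum of at most $d^{3n}$ concave functions, each $C^{1,1}$ in the interior of $S$.*

The proof combines a value-loss estimate of the kind used by Santos [16] and Montrucchio [13] with the integral envelope formula of Milgrom and Segal [12].

**Proof.** Assumption 2.1 is immediate. We may assume that $S$ has more than one point. Let $\mathcal W$ be the convex set of concave, $L_1$-Lipschitz functions $W$ with $\Gamma W(s,s')\le\nu|s-s'|^2$.

Let $W\in\mathcal W$. Using the selection through an optimal choice at $s$ shows that $T_bW$ has Lipschitz constant at most $L+\zeta L_1=L_1$. Using the selection through an optimal choice at $(s+s')/2$ gives

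$$\Gamma T_bW(s,s')\le\Gamma\phi(s,s')+\beta L_1|\Gamma\psi(s,s')|+\beta\,\Gamma W(\psi(s),\psi(s'))\le\nu|s-s'|^2.$$

If $a$ and $a'$ are optimal at $s$ and $s'$, their midpoint is feasible at $(s+s')/2$. Hence

$$\Gamma T_bW(s,s')\ge\mu|s-s'|^2+\beta\,\Gamma W(a,a'). \tag{10}$$

Thus $T_b\mathcal W\subset\mathcal W$. Since $0\in\mathcal W$, the conditional values of all words lie in $\mathcal W$, and by uniform convergence so do those of infinite plans. Functions in $\mathcal W$ are concave and semiconvex, hence $C^{1,1}$ in the interior of $S$.

Choose $\rho\in(0,1)$ with $\rho^2\ge(1-\mu/\nu)/\beta_0$. The last two displays imply

$$\Gamma W(a,a')\le\rho^2\,\Gamma T_bW(s,s'). \tag{11}$$

Let $\sigma=w\sigma'$ and $\tau=w\tau'$, where $w$ has length $n$. If the tails are empty, (1) is trivial. Otherwise define, for $\omega\in[0,1]$,

$$W^\omega=\omega\,v(\sigma',\cdot)+(1-\omega)\,v(\tau',\cdot)\in\mathcal W.$$

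By (10), $\Gamma W^\omega(a,a')\ge\mu|a-a'|^2$. Let $z^\omega(s)$ be the state at date $n$ on some optimal path for $T_wW^\omega(s)$. Applying (11) $n$ times,

$$|z^\omega(s)-z^\omega(s')|\le\sqrt{\nu/\mu}\;\rho^n|s-s'|.$$

The function $\omega\mapsto T_wW^\omega(s)$ is convex and Lipschitz, and $\beta^n(W^1-W^0)(z^\omega(s))$ is a subgradient at $\omega$. Therefore

$$v(\sigma,s)-v(\tau,s)=\beta^n\int_0^1(W^1-W^0)(z^\omega(s))\,d\omega.$$

The right side has Lipschitz constant at most $2L_1\sqrt{\nu/\mu}\,(\beta\rho)^n$ in $s$. This proves (1), and Corollary 9 gives the rest. ■

## 5 APPLICATIONS AND EXTENSIONS

### 5.1 Application: Growth with Indivisible Labor

Consider the labor-leisure model of [14, Section 5.2.1], with any finite set $B$ of labor levels:

$$V_H(k)=\max\{u(c,b)-p_b+\beta V_{H-1}(a)\;:\;b\in B,\ c+a=f(k,b),\ c>0,\ a\ge\underline k\}.$$

Here $V_0=0$, $S=[\underline k,\overline k]$, and $p_b$ is the disutility of labor level $b$. The floor on capital may bind. Primes denote derivatives in the first argument.

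**Assumption 5.1:** *For each $b$, $u(\cdot,b)$ is $C^2$ on $(0,\infty)$ with $u'>0>u''$ and $u'(0+,b)=\infty$. The function $f(\cdot,b)$ is $C^2$ on $S$ with $f'>0>f''$, $f(\underline k,b)>\underline k$ and $f(\overline k,b)\le\overline k$.*

An example is logarithmic utility with a Cobb–Douglas technology, partial depreciation and two positive levels of hours, for small $\underline k>0$ and large $\overline k$.

**Proposition 11** *Under Assumption 5.1, the conditional values are concave and $C^1$. After a redundant lower bound on consumption is added, Assumptions 2.1 and 2.2 hold on every interval $I\subset(0,1)$.*

**Proof.** Let $2\xi=\min_bf(\underline k,b)-\underline k>0$. Consumption is bounded above, and consuming at least $2\xi$ forever is feasible under every plan. So the conditional values, which are concave, have oscillation bounded by some $R_0$, uniformly in the plan and in $\beta\in I$. Their slopes on $[\underline k+\xi,\overline k]$ are then at most $R_0/\xi$.

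Choose $c_*<\xi$ with $u'(c_*,b)>R_0/\xi$ for all $b$. Any consumption below $c_*$ is strictly improved by raising it to $c_*$. We may thus add the slack constraint $c\ge c_*/2$, which makes returns bounded.

For a given plan, optimal consumption is unique. By Berge's theorem it is continuous in $k$ and in the continuation value, the latter with the uniform norm. Let $\lambda_t=u'(c_t,\sigma_t)$ be the multiplier on the resource constraint. The envelope theorem and the Kuhn–Tucker conditions give

$$v'(\sigma,k_0)=\lambda_0f'(k_0,\sigma_0),\qquad\lambda_{t-1}\ge\beta\lambda_tf'(k_t,\sigma_t), \tag{12}$$

with equality in the second relation when $k_t>\underline k$. The multipliers lie in a fixed compact subset of $(0,\infty)$.

Let $\sigma$ and $\tau$ agree at the first $n\ge1$ dates, and start both from $k_0$. Mark the variables of $\tau$ by a tilde, and put $e_t=k_t-\tilde k_t$. If $e_1=0$, the two derivatives in (12) coincide. Otherwise we may assume $e_1>0$, so that $\lambda_0>\tilde\lambda_0$.

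Suppose that $1\le t<n$, $e_t>0$ and $\lambda_{t-1}\ge\tilde\lambda_{t-1}$. Then $k_t>\underline k$. Omitting the common labor argument, (12) yields

$$\lambda_tf'(k_t)=\lambda_{t-1}/\beta\ge\tilde\lambda_{t-1}/\beta\ge\tilde\lambda_tf'(\tilde k_t).$$

In particular $\lambda_t>\tilde\lambda_t$. The derivative of $\log f'$ is negative and bounded away from zero, and $\log u'$ is Lipschitz on the relevant range. Hence $\tilde c_t-c_t\ge\chi f'(k_t)e_t$ for a uniform $\chi>0$. By concavity of $f$,

$$e_{t+1}=f(k_t)-f(\tilde k_t)+\tilde c_t-c_t\ge(1+\chi)f'(k_t)e_t.$$

Equivalently, $\lambda_te_{t+1}\ge\frac{1+\chi}{\beta}\lambda_{t-1}e_t$. By induction, with $\rho=1/(1+\chi)$,

$$\lambda_0e_1\le(\beta\rho)^{n-1}\lambda_{n-1}e_n=O((\beta\rho)^n).$$

Since $\tilde c_0-c_0=e_1$, the first formula in (12) gives $|v'(\sigma,k_0)-v'(\tau,k_0)|=O((\beta\rho)^n)$ uniformly in $k_0$. Integration gives (1). ■

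In this model we can bound the number of kinks as well as the number of pieces.

**Theorem 12** *Let Assumption 5.1 hold. For every $\beta\in(0,1)$ outside a set of Hausdorff dimension zero, and almost every $p$, there is a finite $P$ with the following property. For every $H\le\infty$, at most $P$ capital stocks admit more than one optimal plan. On each interval of $S$ free of such stocks, the optimal plan is constant, $V_H$ is concave and $C^1$, and*

$$V_H'(k)=u'(c^*,b^*)\,f'(k,b^*),$$

*where $(c^*,b^*)$ is the optimal current choice.*

**Proof.** Cover $(0,1)$ by countably many intervals $I$. Take a transcendental $\beta$ outside the corresponding sets $\mathcal N$. Almost every $p$ is then regular. We discard two further null sets of $p$.

First, consider the countably many pairs of distinct plans that are either finite of equal length, or infinite and eventually periodic. For such a pair,

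$$v(\sigma,\cdot)-v(\tau,\cdot)=\varphi-p\cdot Q,$$

where $\varphi$ is $C^1$ and independent of $p$. Some entry of $Q$ is a nonzero rational function of $\beta$ with rational coefficients, so $Q\ne0$. By Sard's theorem, for almost every $p$, none of these differences vanishes together with its derivative. Each then has finitely many zeros.

Second, fix $n$ and a rule $\Phi$, of which there are countably many. For each finite $H\ge3n$, at most $d^{6n}$ pairs of distinct plans of length $H$ satisfy (2) and share their first $n$ choices. Such plans first differ at a date $j>H-2n$. If both are optimal, the difference of their values is nonnegative somewhere and nonpositive somewhere. In the notation of (4), inequality (1) then gives

$$|\Delta(\beta)-p\cdot Q(\beta)|\le C\rho^{H-2n}.$$

Here $Q(\beta)$ belongs to a finite set of nonzero vectors that does not depend on $H$. By the Borel–Cantelli lemma, applied on bounded sets of $p$, for almost every $p$ such optimal pairs exist for only finitely many $H$.

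Now fix a remaining $p$, regular of order $n$. By the first step, each horizon has finitely many stocks with several optimal plans. Suppose their number is unbounded along a sequence $H_i\to\infty$. By Corollary 9, there are distinct optimal plans $\sigma^i,\tau^i$ of length $H_i$ whose values coincide at a number of points tending to infinity. By the second step, for large $i$ they differ within the first $n$ dates. By (2), a subsequence converges to two distinct eventually periodic plans $\sigma,\tau$.

The conditional values converge uniformly, and so do the continuation values. By (12) and the continuity of consumption, $v(\sigma^i,\cdot)-v(\tau^i,\cdot)$ converges in $C^1$ to $v(\sigma,\cdot)-v(\tau,\cdot)$. The limit has finitely many zeros, all simple, so the approximating functions have boundedly many zeros. This is a contradiction.

Where the optimal plan is unique it is locally constant, because only finitely many plans compete. The formula for $V_H'$ is then (12). ■

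With binary labor only $p_1-p_0$ matters. For $\beta\notin\mathcal N$, its exceptional values in Theorem 8 form a closed set of dimension zero. Near any other value, Corollary 9(iii) shows that discounted hours are a step function of the disutility of work.

### 5.2 Application: Investment with Fixed Costs

Let $s$ be a vector of capital stocks in a compact convex set $S$. Under alternative $b$, the firm chooses investment $i$ in a nonempty compact convex set $U_b$, earns $\pi_b(s)-\Psi_b(i)-p_b$, and moves to $A_bs+i$. Suppose that $A_bS+U_b\subset S$, that $\|A_b\|<1$, that $\pi_b$ is $C^2$ and strongly concave, and that $\Psi_b$ is continuous and convex.

This allows inaction ($U_b=\{0\}$), irreversibility, capacity limits and kinked adjustment costs. Assumption 4.1 holds with the selections $\psi(s)=A_bs+i$. Theorem 10 therefore applies to all discount factors sufficiently close to one.

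### 5.3 A Given Discount Factor

The exceptional discount factors disappear if costs may depend on a few recent choices.

**Theorem 13** *Let Assumptions 2.1 and 2.2 hold with $I=\{\beta\}$, and let $r\ge0$ be an integer with $\beta^{r+1}<1-\beta$. Let the cost at date $t$ be $p(\sigma_{t-2r},\dots,\sigma_t)$, where choices before date $0$ are part of the initial state. Thus $p\in\mathbb R^{d'}$ with $d'=d^{2r+1}$. The $p$ that are not regular form a closed set of Hausdorff dimension at most $d'-1$. In a bounded set, those that are not regular of order $n$ have measure exponentially small in $n$.*

**Proof.** Add the last $2r$ choices to the state. Lemmas 3, 4 and 6 hold with the same proofs.

Consider an $M$-pair $(x,y)$ with $M\ge2r$ and first difference at date $j$. The difference between the costs of $x$ and $y$ does not depend on the initial state. So (4) and (5) hold, with $Q$ now recording the discounted difference in the number of occurrences of each block of length $2r+1$.

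Let $X$ and $Y$ be the blocks of $x$ and $y$ that end at date $j$. They are distinct. Suppose that $X$ occurs in $y$ ending at date $j+i$, and $Y$ occurs in $x$ ending at date $j+i'$, with $1\le i,i'\le r$. Since $x$ and $y$ agree before date $j$,

$$y_j=x_{j-i}=y_{j-i-i'}=x_{j-i-i'}=y_{j-i'}=x_j,$$

which is false. Hence one of the two blocks does not end in the other word at any date from $j$ to $j+r$. The corresponding entry of $Q$ has absolute value at least $1-\beta^{r+1}/(1-\beta)>0$.

The second alternative of Lemma 7 thus holds for every fork, with a new constant $C_2$. The proof of Theorem 8 applies with $K\ge2r$, with $d'$ as the dimension of the cost space, and with no resonant discount factors. ■

Taking $r=0$ shows that no $\beta<1/2$ needs to be excluded in Theorem 8(i).

### 5.4 Some Examples

**Proposition 14** *Theorem 8 is sharp in the following respects.*

*(i) It is false if $\rho=1$ is allowed.*

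*(ii) The set $\mathcal N$ cannot always be taken empty, and the dimension $d-1$ can be attained.*

*(iii) A bound on the number of optimal plans that holds outside measure $\delta$, and depends only on the constants listed in Theorem 8(ii), must grow at least like a positive power of $1/\delta$.*

**Proof.** (i) Let $S=[-3,3]$ and $B=\{0,1\}$, and fix an irrational $\omega\in(1/3,2/3)$. The next state is the projection of $s+b-\omega$ on $S$, and $F=-\operatorname{dist}(s,[-1,1])$. From any $|s|\le4/3$, the agent can enter $[-1,1]$ in one step and remain there. Leaving $[-4/3,4/3]$ instead loses at least $\beta/3$ and saves at most $|p_1-p_0|/(1-\beta)$.

So whenever $|p_1-p_0|<\beta(1-\beta)/3$, infinite optimal paths from $0$ stay in $[-4/3,4/3]$. They choose $b=1$ with the irrational frequency $\omega$ and are not eventually periodic. No parameter in this open set is regular.

(ii) Let $B=\{0,1,2\}$, and let the state record the last three choices. Set $F=1$ if these and the current choice form a subword of a concatenation of the blocks $2100$ and $2011$, and $F=0$ otherwise. The left side of (1) vanishes for $n\ge3$, so Assumption 2.2 holds. For $p$ near zero, every optimal plan from the state $100$ earns $F=1$ at all dates. If $\beta+\beta^2=1$, the two blocks have the same discounted cost for every $p$. All their concatenations are then optimal, for an open set of $p$.

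For the dimension, take $d=2$ and $F=0$ with a single state. Every plan is optimal on the line $p_0=p_1$.

(iii) Let $B=\{0,1\}$, and let the state record the last $j$ choices. Fix a de Bruijn cycle, that is, a cyclic sequence of length $2^j$ containing each word of length $j$ once. Set $F=\rho^j$ if the current choice continues the state along this cycle, and $F=0$ otherwise. Then (1) holds with $C=2/(1-\beta_1)$ for every $j$.

If $|p_1-p_0|<(1-\beta_1)\rho^j$, following the cycle is the only optimal plan from each state. This gives $2^j$ infinite optimal plans on a parameter set with measure of order $\rho^j$. ■

Finally, the restriction to deterministic programs cannot simply be dropped. Let $s\in[0,1]$ move to $s/2$ or $(s+1)/2$ with equal probabilities, and let the return be $b(s-p)$ with $b\in\{0,1\}$ and $p\in(0,1)$. The dynamics contract, yet

$$V_\infty(s)=\sum_{t\ge0}(\beta/2)^t\sum_{0\le j<2^t}\max\{2^{-t}(s+j)-p,\,0\}.$$

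For irrational $p$, this function has a kink at each of the infinitely many fractional parts of $2^tp$.

## 6 APPENDIX: Small Values of Polynomials

The following estimate is standard. See Beaucoup, Borwein, Boyd and Pinner [2] for finer information on the zeros of such polynomials and power series.

**Lemma 15** *There are an integer $q\ge1$ and $c>0$, depending only on $\beta_1$, with the following property. For every polynomial $P$ with $P(0)=1$ and coefficients in $[-1,1]$, there is a set $Z$ of at most $q$ real numbers such that $|P(\beta)|\ge c\varepsilon^q$ whenever $0\le\beta\le\beta_1$, $0<\varepsilon\le1$ and $\operatorname{dist}(\beta,Z)\ge\varepsilon$.*

**Proof.** Fix $\beta_1<r<r'<1$. Since $|P(z)|\le1/(1-|z|)$, Jensen's formula on the circle of radius $r'$ bounds the number of zeros $z_i$ in $|z|<r$, counted with multiplicity, by a constant $q$. Write

$$P(z)=g(z)\prod_i\frac{r(z-z_i)}{r^2-\bar z_iz}.$$

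The function $g$ has no zeros in $|z|<r$, and $|g(0)|\ge1$. By the maximum principle, $|g|\le1/(1-r)$ there. Harnack's inequality for the nonnegative harmonic function $-\log((1-r)|g|)$ gives a uniform positive lower bound for $|g|$ on $|z|\le\beta_1$.

Let $Z$ consist of the real parts of the $z_i$. At a point $\beta$ with $\operatorname{dist}(\beta,Z)\ge\varepsilon$, each factor of the product has modulus at least $\varepsilon/2$. ■
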